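# Selective Sampling for the Kernelized Spatial Depth Function: The Univariate Rate Holds for Every Kernel

Claude

*Autonomous unpublished manuscript*

**Abstract**

The kernelized spatial depth (KSD) of Chen, Dang, Peng, and Bart scores a query against an entire stored training set. On the real line, spatial depth is a function of rank. Hence $m$ evenly spaced order statistics reproduce it within $O(1/m)$, while $m$ random observations leave an error of order $m^{-1/2}$. We ask whether this advantage survives in a feature space, where the data cannot be sorted and may have unbounded dimension. It does, with no loss in the rate. For every positive definite kernel and every training set, we construct a random weighted subset of at most $m$ observations that reproduces $(1-\mathrm{KSD})^2$ at each fixed query with expected error at most $C/m$. The constant $C$ is absolute. The resulting bound on the depth has the optimal order for both shallow and deep queries. The main step is a dimension-free low-rank approximation theorem for the discontinuous kernel that describes the influence of an observation on the depth.

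**Index Terms**

Outlier detection, spatial depth, kernel method, selective sampling, coreset, discrepancy, low-rank approximation.

## I. INTRODUCTION

An outlier detector is often trained once and then applied to a long stream of observations, so its cost depends on how much of the training set it must retain. The kernelized spatial depth (KSD) detector of Chen et al. [6], which has also been adapted to functional data [23], retains all $\ell$ training observations and spends $O(\ell^2)$ operations on each query. Its authors tried a random subsample and named selective sampling as a direction for future work.

Chen et al. motivate their depth by the univariate sign function. For that function, selection by sorting is quadratically more efficient than random sampling. This suggests a question that does not seem to have been asked: *is the KSD of an arbitrary kernel as compressible as a univariate rank?* We first review the two lines of work closest to it.

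### A. Random Sampling for Spatial Depth

Chakraborty and Chaudhuri [5] proved limit theorems for the empirical spatial distribution in infinite dimensional spaces. Gnettner et al. [12] recently gave a uniform consistency result for spatial depth that does not depend on the dimension. Both works concern independent samples, for which the central limit theorem prevents a general rate better than $m^{-1/2}$, even at one query.

### B. Selective Sampling by Discrepancy

The spatial sign is an average of signed halfspace indicators. Matoušek's discrepancy bound [18] therefore gives an error of order $m^{-1/2-1/(2n)}$ for spatial depth in $\mathbb R^n$, and this gain disappears as $n$ grows. Dimension-free coresets for the spatial median [7] have roughly $\epsilon^{-2}$ points. They preserve the mean distance to the data, whereas the depth depends on its gradient.

Faster rates are known for kernel averages. Phillips and Tai [21] obtained a uniform error of order $\sqrt{n\ln m}/m$ for kernel density estimates; see also Karnin and Liberty [14]. Dwivedi and Mackey [10] obtained a dimension-free error of order $\sqrt{\ln m}/m$ for a fixed function in the unit ball of a reproducing kernel Hilbert space. These arguments write each summand as an inner product of a bounded feature of the query and a bounded feature of the observation. The summands of KSD are discontinuous and have no such representation with a uniform bound. Already on the line, the factorization norm of the sign matrix grows logarithmically with its size [15].

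### C. An Overview of the Proposed Approach

We linearize the squared outlyingness, approximate the linear term by a low-dimensional space of functions, and draw a sample that is exactly balanced on that space. This gives three results.

- **A low-rank approximation theorem.** The functions describing the influence of the observations on the depth all lie within $C/\sqrt k$ of one $k$-dimensional space. Nothing is assumed about the smoothness or spectrum of the kernel.
- **The univariate rate for every kernel.** A weighted subset of $m$ observations gives expected error $O(1/m)$ at every query whose depth is bounded away from 1. With equal weights the error is $O(\sqrt{\ln m}/m)$. We know of no earlier dimension-free rate better than $m^{-1/2}$, even for ordinary spatial depth.
- **Matching lower bounds.** The rate for weighted subsets is optimal, including its deterioration near the center of the data.

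### D. Outline of the Paper

Section II formulates the problem. Section III states the low-rank approximation theorem, and Section IV states the error bounds. Section V describes the sampling algorithm. Section VI gives lower bounds, and Section VII concludes. The proofs are in the Appendix.

## II. ORDER STATISTICS, SPATIAL DEPTH, AND SELECTIVE SAMPLING

Throughout, $C$ and $c$ denote positive absolute constants that may change from line to line. The spatial sign is $S(v)=v/\|v\|$, with $S(0)=0$.

### A. The Real Line

For $x_1,\dots,x_\ell\in\mathbb R$, the depth of a new point $x$ is $1-|\ell^{-1}\sum_iS(x-x_i)|$. Suppose that $m$ divides $\ell$. Cut the sorted sample into $m$ equal blocks and keep one observation from each. At most one block has points on both sides of $x$, so the depth changes by at most $2/m$. Random sampling instead produces an average of $m$ random signs, which fluctuates on the scale $m^{-1/2}$.

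### B. The Weighted Kernelized Spatial Depth

Let $\kappa$ be a positive definite kernel on $\mathbb R^n$, with feature map $\phi$ into a real Hilbert space $\mathbb F$. Let $\mathcal X=\{x_1,\dots,x_\ell\}$ be the training set. A *weight vector* is a vector $w\in[0,1]^\ell$ with $\sum_iw_i=1$. It is *$m$-sparse* if at most $m$ of its entries are nonzero. Define

$$A_w(x)=\sum_{i=1}^{\ell}w_i\,S\big(\phi(x)-\phi(x_i)\big),\qquad Q_w(x)=\|A_w(x)\|^2,\qquad D_w(x)=1-\|A_w(x)\| .$$

We omit the subscript when all weights equal $1/\ell$. For $x\notin\mathcal X$, $D(x)$ is the sample KSD of [6]. At a training point, [6] normalizes by $\ell-1$, which changes the value by at most $1/\ell$. For an $m$-sparse $w$, evaluating $D_w(x)$ requires $m$ stored observations and $O(m^2)$ operations.

The vector $A(x)$ cannot be compressed at the univariate rate. If the $\ell$ signs are orthonormal, every $m$-sparse $w$ has $\|A_w(x)-A(x)\|^2\ge 1/m-1/\ell$. A faster rate must therefore use the fact that the depth depends only on the length of this vector.

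## III. THE INFLUENCE KERNEL

We now identify points with their feature vectors. For a finitely supported probability measure $F$ on $\mathbb F$, define the *influence kernel*

$$H(x,y)=\int\langle S(x-z),S(x-y)\rangle\,dF(z).$$

When $F$ is the empirical distribution of $\mathcal X$, we have $H(x,y)=\langle A(x),S(x-y)\rangle$, and

$$Q_w(x)-Q(x)=2\sum_{i=1}^{\ell}\Big(w_i-\frac1\ell\Big)H(x,x_i)+\|A_w(x)-A(x)\|^2. \tag{1}$$

The last term has order $1/m$ even under random sampling. The next theorem lets us reduce the linear term to the same order without knowing $x$.

**Theorem 1:** *Let $F$ and $\nu$ be finitely supported probability measures on a real Hilbert space $\mathbb F$. For every integer $k\ge1$ there is a subspace $V\subset L^2(\nu)$ of dimension at most $k$ such that*

$$\sup_{x\in\mathbb F}\ \min_{v\in V}\int\big(H(x,y)-v(y)\big)^2d\nu(y)\le\frac Ck. \tag{2}$$

The space $V$ plays the role of the step functions on the blocks of a sorted sample. Its construction starts from the mean distance $h(x)=\int\|x-z\|\,dF(z)$ and the cosine $\gamma_z(x,y)=\langle S(x-z),S(y-z)\rangle$. Writing $x-y=(x-z)-(y-z)$ gives, for $x\ne y$,

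$$H(x,y)=\frac{h(x)-h(y)}{\|x-y\|}+\int\frac{\|y-z\|\,\big(1-\gamma_z(x,y)\big)}{\|x-y\|}\,dF(z). \tag{3}$$

The first term is a divided difference of a Lipschitz function. On the real line, Nazarov and Peller [19] proved that the singular values of such kernels decay like $1/k$. Lemma 1 gives the same decay in every Hilbert space. Its proof is a matrix version of an obstacle problem. The idea of using an obstacle problem to obtain a dimension-free weak-type bound comes from work of Ouyang, Spector, and Stockdale [20] on Riesz transforms, and the contraction argument follows Brezis and Strauss [3].

The second term is reduced to a kernel on a tree of nested clusters, up to an error of bounded nuclear norm. The tree kernel is then treated by a form of Cuculescu's construction [8].

## IV. BOUNDS ON THE APPROXIMATION ERROR

### A. A Fixed Query

**Theorem 2:** *Let $\kappa$ be any positive definite kernel, let $\mathcal X$ be any training set of size $\ell$, and let $1\le m\le\ell$.*

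*(i) There is a random $m$-sparse weight vector $w$, whose law depends only on $\kappa$, $\mathcal X$, and $m$, with the following property. For every $x$ and every $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$|Q_w(x)-Q(x)|\le\frac{C\ln^2(2/\delta)}{m}. \tag{4}$$

*Consequently $\mathbb E|Q_w(x)-Q(x)|\le C/m$, and*

$$\mathbb E|D_w(x)-D(x)|\le C\min\Big\{\frac1{m\,(1-D(x))},\ \frac1{\sqrt m}\Big\}. \tag{5}$$

*(ii) One can require $w$ to have exactly $m$ nonzero entries, all equal to $1/m$, at the cost of a factor $\sqrt{\ln(2m)}$ on the right-hand side of (4).*

The query is arbitrary, so the theorem covers normal observations and outliers alike. The thresholds used in [6] are below $0.3$, and at such depths (5) is $O(1/m)$. About $\sqrt\ell$ observations then give an error of order $\ell^{-1/2}$, which is the order of the sampling error of the full KSD. The cost of a query falls from $O(\ell^2)$ to $O(\ell)$.

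The bound also controls decisions. Suppose that the rules $D(x)\le t$ and $D_w(x)\le t$ disagree, where $t\in[0,1]$. Then

$$|Q_w(x)-Q(x)|\ge|Q(x)-(1-t)^2|\ge(1-t)\,|D(x)-t|.$$

By (4), this has probability at most $2\exp\big(-c\sqrt{m(1-t)|D(x)-t|}\big)$.

### B. Many Queries

The bound (5) weakens near depth 1, but few normal observations can be that deep.

**Corollary 1:** *Let $x,x_1,\dots,x_\ell$ be independent and identically distributed, and suppose that their feature vectors are almost surely distinct. Then the weights of Theorem 2(i) satisfy $\mathbb E|D_w(x)-D(x)|\le C\ln(2m)/m$.*

For the Gaussian kernels used in [6], one subset serves the whole input space, whatever the bandwidth.

**Corollary 2:** *Let $\kappa(x,y)=\exp(-(x-y)^T\Sigma^{-1}(x-y))$ with $\Sigma$ positive definite, and let $2\le m\le\ell$. There is an $m$-sparse weight vector $w$ such that*

$$\sup_{x\in\mathbb R^n}|Q_w(x)-Q(x)|\le \frac{C_n\ln^2\ell}{m},$$

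*where $C_n$ depends only on $n$.*

## V. AN ALGORITHMIC VIEW

The sampler rounds a vector $\theta\in[0,1]^\ell$ whose entries sum to an integer $M$. Rounding under linear constraints is an established technique. Our version combines the two-point steps of the cube method [9] with the edge walk of Lovett and Meka [17]; see also [2]. Exact matching on a leading subspace is likewise used in kernel quadrature [13]. The new ingredient is the subspace supplied by Theorem 1.

**Algorithm 1: Selecting a Weighted Subset** (parameters $M\le\ell$ and $N_0\ge96$)

Start with $\theta_i=M/\ell$ for all $i$. While the number $N$ of entries in $(0,1)$ exceeds $N_0$, perform the following round.

1. For each fractional entry, let $\rho_i=\theta_i$ if $\theta_i\le1/2$, and $\rho_i=\theta_i-1$ otherwise. Let $I$ consist of the $\lceil N/2\rceil$ fractional indices with the smallest $|\rho_i|$.
2. Take $V$ from Theorem 1, with $F$ the empirical distribution of $\mathcal X$, with $\nu$ giving $x_i$ a mass proportional to $\rho_i^2$ for $i\in I$, and with $k=\lfloor|I|/8\rfloor-2$.
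3. Run Algorithm 2 under the constraints
$$\sum_{i\in I}\xi_i=0,\qquad\sum_{i\in I}\rho_i\xi_i=0,\qquad\sum_{i\in I}\rho_i\xi_i\,v(x_i)=0\quad(v\in V). \tag{6}$$
4. Replace $\theta_i$ by $\theta_i+\rho_i\xi_i$ for $i\in I$.

Output $w=\theta/M$.

**Algorithm 2: A Balanced Walk**

Start at $\xi=0\in[-1,1]^I$. Call a coordinate *free* if $|\xi_i|<1$. While more than $|I|/4$ coordinates are free, perform the following step.

1. Take an orthonormal basis $u_1,\dots,u_d$ of the vectors that satisfy (6) and are supported on the free coordinates.
2. Let $\alpha_j$ and $\beta_j$ be the largest numbers in $(0,1]$ for which $\xi+\alpha_ju_j$ and $\xi-\beta_ju_j$ lie in the cube.
3. Choose $j$ with probability proportional to $1/(\alpha_j\beta_j)$. Move to $\xi+\alpha_ju_j$ with probability $\beta_j/(\alpha_j+\beta_j)$, and to $\xi-\beta_ju_j$ otherwise.

The subspace in Theorem 1 comes from a minimax argument over all queries. Often it is enough to control the mean error under a finitely supported query distribution $\mu$, such as that of a validation set. One can then take $V$ to be the leading $k$-dimensional right singular subspace of $H$ in $L^2(\mu\otimes\nu)$. This choice gives $\int\mathbb E|Q_w-Q|\,d\mu\le C/m$, and it uses an expected polynomial number of standard matrix operations.

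## VI. A COMPARISON WITH THE BEST POSSIBLE SELECTION

**Theorem 3:** *For the linear kernel in a sufficiently high dimension, the following statements hold.*

*(i) Let $\ell\ge2m$ and $1/4\le t\le1-\ell^{-1/2}$. There are a training set of size $\ell$ and a query $x$ with $D(x)=t$ such that every $m$-sparse weight vector satisfies*

$$Q_w(x)-Q(x)\ge\frac1{5m},\qquad D(x)-D_w(x)\ge\frac1{15}\min\Big\{\frac1{m(1-t)},\frac1{\sqrt m}\Big\}.$$

*(ii) For every $m$ there is a training set such that every $m$-sparse weight vector satisfies $\sup_x|Q_w(x)-Q(x)|\ge1/(8\sqrt m)$.*

By part (i), even a sampler that knows the query cannot improve the worst-case order in (5). By part (ii), the dimension-free rate $1/m$ is impossible if the query is chosen after the subset is seen. In that setting some restriction on the kernel or the dimension is needed, as in Corollary 2.

## VII. CONCLUSIONS AND FUTURE WORK

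For a query fixed in advance and away from the center, the KSD of any kernel can be compressed at the same rate as a univariate rank. An expected error $\epsilon$ requires $O(1/\epsilon)$ stored observations, compared with order $1/\epsilon^2$ under random sampling.

The results leave several matters open.

- We do not know whether the logarithms in Theorem 2(ii) and in the corollaries are necessary.
- The constants have not been optimized, and we have not evaluated the sampler experimentally.
- For a continuum of queries, we prove that the balancing subspace exists but give no efficient method for finding it.

## APPENDIX

Let $\mu$ and $\nu$ be finitely supported probability measures on $\mathbb F$. We identify a function $f(x,y)$ on their supports with the matrix $[\sqrt{\mu(x)}\,f(x,y)\sqrt{\nu(y)}]$. The nuclear, Hilbert–Schmidt, and operator norms are written $\|\cdot\|_*$, $\|\cdot\|_{HS}$, and $\|\cdot\|_{op}$. The entrywise product is written $\circ$. Let $\varepsilon_k(f)$ be the Hilbert–Schmidt distance from $f$ to the matrices of rank at most $k$. We use the standard inequalities

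$$\varepsilon_{j+k}(f+f')\le\varepsilon_j(f)+\varepsilon_k(f'),\qquad\varepsilon_k(f)\le\|f\|_*/\sqrt k, \tag{7}$$

and, for Hilbert space valued functions $a$ and $b$,

$$\|\langle a(x),b(y)\rangle\|_*\le\|a\|_{L^2(\mu)}\|b\|_{L^2(\nu)}. \tag{8}$$

**Lemma 1:** *Suppose that $\mu$ and $\nu$ have disjoint supports and that $h:\mathbb F\to\mathbb R$ is 1-Lipschitz. Then $L(x,y)=(h(x)-h(y))/\|x-y\|$ satisfies $\varepsilon_{2k}(L)\le1/\sqrt k$.*

*Proof:* Define matrices $R_{xy}=\sqrt{\mu(x)\nu(y)}$ and $\Delta_{xy}=\|x-y\|>0$. Note that $\|R\|_*=1$. Let $U$ minimize the coercive convex function

$$\tfrac12\langle U,\Delta\circ U\rangle-\langle R,U\rangle+\tfrac1k\|U\|_*,$$

and put $E=R-\Delta\circ U$. Then $kE$ is a subgradient of the nuclear norm at $U$. Let $U=P_1\Lambda P_2^T$ be a compact singular value decomposition. By the description of these subgradients in [24],

$$kE=P_1P_2^T+Z,\qquad P_1^TZ=0,\quad ZP_2=0,\quad\|Z\|_{op}\le1 .$$

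In particular, $\|E\|_{op}\le1/k$ and $\operatorname{rank}U\le k\|E\|_*$.

We claim that $\|E\|_*\le1$. Obtain $W$ from $E$ by replacing each nonzero singular value by 1. Then $\|W\|_{op}\le1$, $\langle W,E\rangle=\|E\|_*$, and $\langle W,U\rangle=\|U\|_*$.

For $t>0$, the kernel $e^{-t\|x-y\|}$ is positive definite on a Hilbert space [22], so it is an inner product of unit vectors. Let $K_t=[e^{-t\Delta_{xy}}]$. Applying (8) to each rank-one term in the singular value decomposition of $U$ gives $\|K_t\circ U\|_*\le\|U\|_*$. Therefore

$$\langle W,\Delta\circ U\rangle=\lim_{t\downarrow0}\frac{\|U\|_*-\langle W,K_t\circ U\rangle}{t}\ge0 .$$

It follows that $\|E\|_*=\langle W,R\rangle-\langle W,\Delta\circ U\rangle\le1$, as claimed.

Thus $\operatorname{rank}U\le k$ and $\|E\|_{HS}^2\le\|E\|_{op}\|E\|_*\le1/k$. Finally,

$$L(x,y)R_{xy}=\big(h(x)-h(y)\big)U_{xy}+L(x,y)E_{xy}.$$

The first matrix on the right has rank at most $2k$. The second has Hilbert–Schmidt norm at most $1/\sqrt k$, because $|L|\le1$. □

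A *hierarchy* on a finite set is a sequence of partitions $(\mathcal P_j)_{j\in\mathbb Z}$ that become coarser as $j$ increases, consist of singletons for small $j$, and have one cell for large $j$. For $x\ne z$, let $\lambda(x,z)$ be the least $j$ for which $x$ and $z$ share a cell. The next lemma is a weak form of the constant average distortion theorem of [1]. We include a proof using the random partitions of [4] and [11].

**Lemma 2:** *For every finitely supported probability measure $\pi$ on $\mathbb F$, there is a hierarchy on its support such that*

$$\iint_{x\ne z}\big(\lambda(x,z)-\ln\|x-z\|\big)^2\,d\pi(x)\,d\pi(z)\le C .$$

*Proof:* Draw an infinite independent sequence from $\pi$. Independently, draw radii $r_j$ uniformly from $[e^j/4,e^j/2]$. The $j$-th label of $x$ is the first term of the sequence within distance $r_j$ of $x$. Two points share a cell of $\mathcal P_j$ if their $i$-th labels agree for all $i\ge j$. This defines a hierarchy.

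Fix $x\neq z$ and put $d=\|x-z\|$. Cells of $\mathcal P_j$ have diameter at most $e^j$, so $\lambda(x,z)\ge\ln d$. Let $v(r)$ be the $\pi$-mass of the closed ball of radius $r$ about $x$.

Suppose that $e^j\ge8d$. The $j$-th labels of $x$ and $z$ agree if the first term within distance $r_j+d$ of $x$ is within distance $r_j-d$ of $x$. Given $r_j$, they therefore differ with probability at most

$$1-\frac{v(r_j-d)}{v(r_j+d)}\le\ln v(r_j+d)-\ln v(r_j-d).$$

In the average over $r_j$, the two terms cancel except on two intervals of length $2d$. Since $r_j-d\ge d$, we obtain

$$\Pr[\lambda(x,z)=j+1]\le8de^{-j}\ln(1/v(d)).$$

Summing over $j$ gives $\mathbb E(\lambda(x,z)-\ln d)^2\le C+C\ln(1/v(d))$. For fixed $x$ and $z\sim\pi$, we have $\Pr[v(\|x-z\|)\le u]\le u$, so $\ln(1/v(\|x-z\|))$ has mean at most 1. Hence some realization of the hierarchy satisfies the bound. □

**Lemma 3:** *Let $\mu,\nu,F$ have pairwise disjoint finite supports, and fix a hierarchy on their union. Let $a_z(x)$ and $b_z(y)$ be vectors of norm at most $\sqrt2$ in a Hilbert space. Then*

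$$T(x,y)=\int\mathbf 1\{\lambda(x,z)<\lambda(y,z)\}\,\langle a_z(x),b_z(y)\rangle\,dF(z)$$

*satisfies $\varepsilon_k(T)\le2/\sqrt k$.*

*Proof:* Define an operator from vector valued $L^2(F)$ to $L^2(\mu)$ by

$$(\mathcal A\psi)(x)=\int\langle a_z(x),\psi(z)\rangle\,dF(z).$$

Then $\|\mathcal A\|_{HS}^2\le2$. For a cell $G$, put $\mathcal A_G=\mathbf 1_G\,\mathcal A\,\mathbf 1_G$.

Visit the distinct cells in order of increasing cardinality. At $G$, as long as possible, choose a unit vector $v\in L^2(\mu)$ that is supported in $G$, is orthogonal to all earlier choices, and satisfies $\|\mathcal A_G^*v\|^2>2/k$. The chosen vectors are orthonormal and each has $\|\mathcal A^*v\|^2>2/k$, so there are at most $k$ of them. Let $Y$ be their span, and let $Y_G$ be the span of those chosen at $G$ or its subcells.

Every cell visited before $G$ is contained in $G$ or disjoint from it. Thus every unit vector supported in $G$ and orthogonal to $Y_G$ has $\|\mathcal A_G^*v\|^2\le2/k$. By duality,

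$$\operatorname{dist}(\mathcal A_G\psi,Y_G)^2\le\frac2k\|\mathbf 1_G\psi\|^2. \tag{9}$$

Now fix $y$ and put $\psi_y(z)=b_z(y)$. The inequality $\lambda(x,z)<\lambda(y,z)$ holds exactly when some cell contains $x$ and $z$ but not $y$. Hence $T(\cdot,y)=\sum_G\mathcal A_G\psi_y$, where $G$ runs over the maximal cells not containing $y$. These cells are disjoint, so the residuals in (9) are orthogonal. It follows that $\operatorname{dist}(T(\cdot,y),Y)^2\le(2/k)\|\psi_y\|^2\le4/k$ for every $y$. □

**Proof of Theorem 1:** We first show that, for every finitely supported $\mu$,

$$\varepsilon_k(H)\le C/\sqrt k. \tag{10}$$

*Step 1: general position.* Enlarge $\mathbb F$ by two orthogonal directions. Translate $\nu$ by $\eta$ along the first and $F$ by $\eta$ along the second. In terms of the original points, the kernel becomes

$$\int\frac{\langle x-z,x-y\rangle}{\sqrt{(\|x-z\|^2+\eta^2)(\|x-y\|^2+\eta^2)}}\,dF(z),$$

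which tends to $H(x,y)$ as $\eta\to0$. Since $\varepsilon_k$ is continuous, we may assume that any $x,y,z$ from the respective supports of $\mu,\nu,F$ form a nondegenerate triangle.

Lemma 1 applies to the first term of (3). For the second term, put

$$\tau=\ln\|x-z\|-\ln\|y-z\|,\qquad s(\tau)=\frac1{\cosh\tau},\qquad\chi(\tau)=(1+e^{2\tau})^{-1/2},$$

and write $\gamma=\gamma_z(x,y)\in(-1,1)$. By the law of cosines, the integrand in (3) equals $\chi(1-\gamma)(1-\gamma s)^{-1/2}$. Let $p_j=\binom{2j}{j}4^{-j}$. The binomial series gives

$$\frac{\chi(1-\gamma)}{\sqrt{1-\gamma s}}=\chi(1-\gamma)+\sum_{j\ge1}\gamma^jf_j(\tau), \tag{11}$$

where $f_1=\chi s/2$ and, for $j\ge2$,

$$f_j=\chi s\,\big[(p_j-p_{j-1})s^{j-1}-p_{j-1}s^{j-2}(1-s)\big].$$

*Step 2: the series has bounded nuclear norm.* If $f$ is the Fourier transform of a finite complex measure on $\mathbb R$, let $\|f\|_B$ be the total variation of that measure. This norm is submultiplicative and invariant under dilation. The Cauchy–Schwarz inequality and Plancherel's theorem give $\|f\|_B\le C(\|f\|_2+\|f'\|_2)$. In particular, $\|\chi s\|_B$ and $\|\chi'\|_B$ are finite. Also $\|s\|_B=1$, because $s$ is a characteristic function. Integrating (8) over frequencies shows that, for real functions $\alpha$ and $\beta$,

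$$\big\|f(\alpha(x)-\beta(y))\,\langle a(x),b(y)\rangle\big\|_*\le\|f\|_B\,\|a\|_{L^2(\mu)}\|b\|_{L^2(\nu)}. \tag{12}$$

We next show that $\|s^j(1-s)\|_B\le C/j$ for $j\ge1$. Concavity of $u\mapsto\ln\cosh\sqrt u$ gives $s(u/\sqrt j)^j\le s(u)$. We also have $1-s(\tau)\le\tau^2/2$ and $|s'(\tau)|\le|\tau|s(\tau)$. Hence the function $q_j(u)=j\,[s^j(1-s)](u/\sqrt j)$ satisfies

$$|q_j(u)|\le \tfrac12u^2s(u),\qquad|q_j'(u)|\le\big(|u|+\tfrac12|u|^3\big)s(u).$$

So $\|q_j\|_B\le C$, which is the required bound.

Since $p_j\le j^{-1/2}$ and $p_{j-1}-p_j=p_{j-1}/(2j)$, it follows that $\|f_j\|_B\le Cj^{-3/2}$. For fixed $z$, $\gamma^j$ is the inner product of the unit vectors $S(x-z)^{\otimes j}$ and $S(y-z)^{\otimes j}$. By (12), the series in (11) has nuclear norm at most $C$, and so does its integral over $z$.

*Step 3: passage to a hierarchy.* Write $1-\gamma=\langle a_z(x),b_z(y)\rangle$, where $a_z(x)=(1,S(x-z))$ and $b_z(y)=(1,-S(y-z))$. Take the hierarchy of Lemma 2 for $\pi=(\mu+\nu+F)/3$. Fix $z$, and put

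$$\alpha(x)=\ln\|x-z\|,\quad\tilde\alpha(x)=\lambda(x,z),\quad\beta(y)=\ln\|y-z\|,\quad\tilde\beta(y)=\lambda(y,z).$$

We have

$$\chi(\alpha-\beta)-\chi(\tilde\alpha-\beta)=(\alpha-\tilde\alpha)\int_0^1\chi'\big(\tilde\alpha+u(\alpha-\tilde\alpha)-\beta\big)\,du,$$

and a similar identity holds for the replacement of $\beta$ by $\tilde\beta$. By (12),

$$\big\|\big(\chi(\alpha-\beta)-\chi(\tilde\alpha-\tilde\beta)\big)(1-\gamma)\big\|_*\le2\|\chi'\|_B\big(\|\alpha-\tilde\alpha\|_{L^2(\mu)}+\|\beta-\tilde\beta\|_{L^2(\nu)}\big).$$

By Jensen's inequality and Lemma 2, the integral of the right-hand side against $F$ is at most $C$.

Since $\tilde\alpha$ and $\tilde\beta$ take integer values,

$$\chi(\tilde\alpha-\tilde\beta)-\mathbf 1\{\tilde\alpha<\tilde\beta\}=\sum_{i\in\mathbb Z}\big(\chi(i)-\mathbf 1\{i<0\}\big)\,\mathbf 1\{\tilde\alpha=\tilde\beta+i\}.$$

The coefficients are absolutely summable, and each indicator $\mathbf 1\{\tilde\alpha(x)=\tilde\beta(y)+i\}$ is an inner product of unit vectors. After multiplication by $1-\gamma$, this difference has nuclear norm at most $C$ by (8).

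We have shown that $H=L+T+J$, where $L$ and $T$ are as in Lemmas 1 and 3 and $\|J\|_*\le C$. By (7), $\varepsilon_{4k}(H)\le C/\sqrt k$. Together with $|H|\le1$, this proves (10).

*Step 4: one subspace for all queries.* Let $\mathcal K$ be the compact convex set of self-adjoint operators $P$ on $L^2(\nu)$ with spectrum in $[0,1]$ and trace at most $k$. Write $H_x=H(x,\cdot)$. By (10), for every finitely supported $\mu$ there is a projection $P\in\mathcal K$ with

$$\int\langle H_x,H_x-PH_x\rangle\,d\mu(x)\le C/k .$$

The left-hand side is affine in each of $P$ and $\mu$. The minimax theorem gives one $P\in\mathcal K$ for which the bound holds for all $\mu$, including all point masses. Let $V$ be spanned by the eigenvectors of $P$ with eigenvalue at least $1/2$. Then $\dim V\le2k$, and

$$\operatorname{dist}(H_x,V)^2\le2\langle H_x,H_x-PH_x\rangle\le 2C/k .$$

Replacing $k$ by $\lfloor k/2\rfloor$ proves (2) for $k\ge2$. The case $k=1$ follows from $|H|\le1$. □

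**Lemma 4:** *Algorithm 2 stops after at most $2|I|$ steps in expectation, and at least $|I|/4$ of its final coordinates equal $-1$. Let $f_i$ be vectors in a Hilbert space, and put $b^2=\sum_{i\in I}\|f_i\|^2$. Then $\sum_i\xi_if_i$ is a martingale whose increments have norm at most $b$. From any state, the expected sum of its remaining squared increments is at most $8b^2$.*

*Proof:* The system (6) has rank at most $|I|/8$, so $d\ge|I|/8$ at every step. Put $t=(\sum_j1/(\alpha_j\beta_j))^{-1}$. A step has mean zero, length at most 1, and covariance $t\sum_ju_ju_j^T$. Its expected squared length is $td\ge t|I|/8$. The corresponding increment of $\sum_i\xi_if_i$ has norm at most $b$ and expected squared norm at most $tb^2$.

Since $\|\xi\|^2\le|I|$, the expected sum of the remaining squared step lengths is at most $|I|$ from any state. Hence the expected sum of the remaining values of $t$ is at most 8, which gives the bound $8b^2$. Each step has length 1 or freezes a coordinate, which gives the bound on the number of steps.

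At the end, let $n_+$, $n_-$, and $n_0$ count the coordinates equal to $1$, equal to $-1$, and free. The constraint $\sum_i\xi_i=0$ gives $n_+\le n_-+n_0$. Hence $2n_-\ge|I|-2n_0\ge|I|/2$. □

**Proof of Theorem 2:** Algorithm 1 keeps $\theta$ in $[0,1]^\ell$ and preserves $\sum_i\theta_i=M$. An entry becomes integral when $\xi_i=-1$. By Lemma 4, each round therefore reduces $N$ to at most $7N/8$.

In each round, the numbers $|\rho_i|$ sum to at most $M$, so $|\rho_i|\le\min\{1,2M/N\}$ for $i\in I$. Since $N>96$, we also have $k\ge|I|/16$.

Fix $x$. Update $\theta$ after every step of every walk, and consider the martingales

$$Y=\sum_i\Big(\theta_i-\frac M\ell\Big)S(x-x_i),\qquad Z=\sum_i\Big(\theta_i-\frac M\ell\Big)H(x,x_i).$$

Within a round, $Y$ changes by $\sum_i\xi_if_i$ with $f_i=\rho_iS(x-x_i)$. Here $b^2\le\min\{N,4M^2/N\}$. Because $N$ decreases geometrically, these quantities sum over the rounds to at most $CM$.

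For $Z$, let $v\in V$ be the best approximation to $H(x,\cdot)$. By (6), we may take $f_i=\rho_i(H(x,x_i)-v(x_i))$. Theorem 1 gives

$$b^2\le\frac Ck\sum_{i\in I}\rho_i^2\le C\min\{1,M^2/N^2\}. \tag{13}$$

These quantities sum to at most $C$ over the rounds with $N>M$, and to at most $C\ln(2M)$ over all rounds.

For either martingale, let $B^2$ be the deterministic bound on the sum. The increments have norm at most $B$. From any stopping time, the expected sum of the remaining squared increments is at most $8B^2$. By Doob's inequality, a further displacement of $6B$ occurs with conditional probability at most $8/36<1/e$. When it first occurs, the displacement is at most $7B$. Iterating shows that the final norm exceeds $7Bj$ with probability at most $e^{-j}$, for every integer $j\ge1$. We take $j=\lceil\ln(2/\delta)\rceil$ and use (1), which reads

$$Q_w(x)-Q(x)=\frac{2Z}M+\frac{\|Y\|^2}{M^2}. \tag{14}$$

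For (i), we may assume $m\ge192$, because $Q_w$ and $Q$ lie in $[0,1]$. Take $M=N_0=\lfloor m/2\rfloor$. The final $\theta$ has at most $M$ entries equal to 1 and at most $M$ fractional entries, so $w$ is $m$-sparse. Every round has $N>M$. With probability at least $1-\delta$, we thus have $|Z|\le Cj$ and $\|Y\|\le Cj\sqrt M$. Now (14) gives (4), and integrating the tail gives the bound in expectation. Inequality (5) follows from Jensen's inequality and

$$|D_w-D|\le\min\big\{|Q_w-Q|/\sqrt Q,\ \sqrt{|Q_w-Q|}\big\}.$$

For (ii), take $M=m$ and $N_0=96$. The remaining fractional entries have an integer sum, so they can be rounded to zeros and ones with the same sum. This changes $Y$ and $Z$ by at most 96 in norm. With probability at least $1-\delta$, we have $|Z|\le Cj\sqrt{\ln(2m)}$ and $\|Y\|\le Cj\sqrt m$, and (14) applies again.

Finally, suppose that $V$ is the singular subspace described in Section V. By (10), inequality (13) holds after integration against $\mu$. With the parameters of part (i), Lemma 4 gives $\int\mathbb EZ^2\,d\mu\le C$ and $\mathbb E\|Y\|^2\le CM$. The bound stated in Section V follows from (14). □

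**Proof of Corollary 1:** Consider $\ell+1$ distinct points of $\mathbb F$, and put $R(z)=\sum_yS(z-y)$, where the sum runs over these points. Suppose that a set $G$ of $k\ge2$ of them satisfies $\|R(z)\|\le r\ell$. For distinct $z,z'\in G$,

$$2r\ell\ge\sum_y\langle S(z-y)-S(z'-y),\,S(z-z')\rangle .$$

The terms $y=z$ and $y=z'$ equal 1. Any other term is the sum of the cosines at $z$ and $z'$ in the triangle $zz'y$, and is nonnegative. The three cosines of a triangle, even a degenerate one, sum to at least 1. Keeping only $y\in G$ and averaging over pairs gives $2r\ell\ge2+\frac23(k-2)$. Thus $k\le1+3r\ell$, and this also holds when $k\le1$.

By exchangeability, $\Pr[1-D(x)\le r]\le3r+1/\ell$. The expectation of the minimum in (5) is therefore at most

$$\frac1m+\int_{1/m}^{1/\sqrt m}\Big(\frac3{mu}+\frac1\ell\Big)du\le\frac{C\ln(2m)}m.\qquad\square$$

**Proof of Corollary 2:** For each $x\in\mathbb R^n$, consider the set

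$$\big\{(y,z,\Sigma,u):\ \langle S(\phi(x)-\phi(y)),S(\phi(x)-\phi(z))\rangle>u\big\}.$$

These sets form a family definable in $(\mathbb R,+,\cdot,<,\exp)$, and every such family has finite Vapnik–Chervonenkis dimension [16], [25]. By Sauer's lemma, they produce at most $\ell^{C_n}$ patterns on the points $(x_i,x_j,\Sigma,p/m)$, where $p$ is an integer with $|p|\le m$.

For two queries with the same pattern, corresponding inner products differ by at most $1/m$. Their values of $Q_w$ then differ by at most $1/m$ for every weight vector $w$. Apply (4) to one query from each pattern, with $\delta=\ell^{-C_n}/2$, and take a union bound. □

**Proof of Theorem 3:** Let $e_0,e_1,\dots,e_\ell$ be orthonormal.

For (i), take $x=0$ and $x_i=re_0+\sqrt{1-r^2}\,e_i$. Then

$$Q_w(x)=r^2+(1-r^2)\sum_iw_i^2 .$$

Since $\ell^{-1/2}\le1-t\le3/4$, some $r\in[0,3/4]$ gives $D(x)=t$. For every $m$-sparse $w$,

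$$Q_w(x)-Q(x)\ge(1-r^2)\Big(\frac1m-\frac1\ell\Big)\ge\frac1{5m}.$$

The bound on the depth follows from $\sqrt{Q+a}-\sqrt Q\ge\frac13\min\{a/\sqrt Q,\sqrt a\}$.

For (ii), take $x_i=e_i$ and put $a=m^{-1/2}$. Given $w$, choose a set $G$ of $m$ indices containing its support, and let $x=-a\sum_{i\in G}e_i$. Then

$$Q_w(x)=\frac{1+2a+\sum_iw_i^2}{2+2a}\ge\frac12+\frac a4 .$$

Separating the indices in $G$ from the others gives $\|A(x)\|\le m/\ell+\sqrt{(1+1/\ell)/2}$. For sufficiently large $\ell$, it follows that $Q(x)\le1/2+a/8$. □
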